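# On the Number of Units in Two-Layer Equivalents of Cascaded Threshold Networks with Binary Inputs

Claude

*Autonomous unpublished manuscript*

It is shown that a cascaded network of $K$ threshold logic units with $n$ binary inputs has an equivalent two-layer network of $2K-2$ units whenever $K\ge n+2$. For large $n$ and $K\le 2^{\kappa n}$, where $\kappa>0$ is a constant, some cascaded networks admit no smaller one, whatever real weights are used.

## I. INTRODUCTION

Takiyama (1980) transformed any cascaded network of $K$ threshold logic units into a two-layer network of $2K$ units. For real inputs this number cannot be reduced. The boundary may contain pieces of $2K-1$ different hyperplanes, and each of them must occur in the first layer (for two-layer networks with real inputs, see Brightwell et al., 1996). For binary inputs this reasoning fails, since a logical function does not determine any hyperplane.

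In the binary case the transformation is also known in terms of linear decision lists (Turán and Vatan, 1997), and the opposite transformation can have exponential cost (Chattopadhyay et al., 2019). Lower bounds for two-layer networks with unrestricted weights have been obtained by random restrictions, which give about $n^{3/2}$ units for an explicit function, and by counting (see Kane and Williams, 2016, for both). Counting applies to long cascades. However, a unit of either network is specified by about $n^2$ bits, so counting leads to about $K$ units rather than $2K$.

In this paper we first show that two of the $2K$ units can be saved for binary inputs when $K\ge n+2$. The main result is that a third cannot be saved in general, provided that $n$ is large and $K\le2^{\kappa n}$. For large $n$ the condition $K\ge n+2$ is also shown to be necessary, and no unit can be saved in general when $K\le\theta n$ with $\theta<1$ fixed. The cascades used for the lower bounds have random weights.

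The proof of the lower bound attaches each first-layer unit to at most one unit of the cascade. A geometric argument shows that two attached units are needed to follow a pair of parallel boundaries. An encoding argument shows that the boundaries must be followed for all units of the cascade but one.

## II. THE TWO NETWORKS WITH BINARY INPUTS

The input $x$ ranges over $Q=\{-1,1\}^n$. Put $\Theta[p]=1$ for $p>0$ and $\Theta[p]=-1$ otherwise. A cascaded network of $K$ units realizes $f=\Theta[g_1]$, where

$$g_j(x)=\ell_j(x)+c_{j+1}\Theta[g_{j+1}(x)]\quad(j<K),\qquad g_K(x)=\ell_K(x),\tag{1}$$

and $\ell_j(x)=b_j\cdot x+b_{j0}$. Its units will be called *stages*. A two-layer network of $L+1$ units realizes

$$\Theta\Big[\sum_{q=1}^{L}d_q\Theta[h_q(x)]+d_0\Big],\tag{2}$$

where the $h_q$ are affine functions. All parameters are arbitrary real numbers. Two networks are *equivalent* if they realize the same function on $Q$. We denote by $N(n,K)$ the least number such that every cascaded network of $K$ units has an equivalent two-layer network of at most $N(n,K)$ units. Takiyama's theorem gives $N(n,K)\le2K$.

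Since $Q$ is finite, a slight decrease of the constant terms ensures that no weighted sum vanishes. We assume this throughout. Negating the parameters of a stage then negates its output. By treating $j=2,\dots,K$ in turn, we may therefore suppose that $c_j\ge0$. Put

$$t_j(x)=\tfrac12\big(\Theta[\ell_j(x)+c_{j+1}]+\Theta[\ell_j(x)-c_{j+1}]\big),\qquad j<K.\tag{3}$$

If $t_j\ne0$, stage $j$ outputs $t_j$. If $t_j=0$, it passes on the output of stage $j+1$. This is the observation on which Takiyama's transformation rests.

## III. A TRANSFORMATION WHICH SAVES TWO UNITS

The two units in (3) can be tilted so that their sum is unchanged and their difference transmits one input. The second layer thereby acquires direct inputs, of the kind considered by Takiyama (1976), at no cost.

**THEOREM 1.** *If $K\ge n+1$, then $N(n,K)\le2K-1$. If $K\ge n+2$, then $N(n,K)\le 2K-2$.*

*Proof.* Let $K\ge n+2$, and put $x_j=1$ for $j>n$. The first layer consists of $\Theta[\ell_K]$ and the $2K-4$ units

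$$z_j^{\pm}=\Theta[\ell_j(x)\pm c_{j+1}x_j],\qquad j=1,\dots,K-2.$$

Since $x_j=\pm1$, we have $(z_j^++z_j^-)/2=t_j$. Moreover $(z_j^+-z_j^-)/2=x_j$ whenever $t_j=0$. Take $\Lambda>\sum_{i=0}^n|b_{K-1,i}|+c_K$, and let the weighted sum in the second layer be

$$\Lambda\sum_{j=1}^{K-2}2^{K-2-j}\,\frac{z_j^++z_j^-}{2}+\sum_{i=1}^nb_{K-1,i}\,\frac{z_i^+-z_i^-}{2}+b_{K-1,0}+c_K\Theta[\ell_K].\tag{4}$$

If one of $t_1,\dots,t_{K-2}$ is nonzero, the first term has the sign of the first such $t_j$ and has absolute value at least $\Lambda$. Otherwise (4) equals $g_{K-1}(x)$. In both cases the sign of (4) is $f(x)$.

For $K=n+1$, use the pairs $z_j^\pm$ for $j\le K-1$, omit $\Theta[\ell_K]$, and form $\ell_K$ from the differences in the same way. ∎

## IV. A CASCADED NETWORK WITH RANDOM WEIGHTS

Fix $0<\beta\le1/100$, and put $\gamma=\beta^2/100$ and $\kappa=\beta\gamma/5000$. From now on $n$ is sufficiently large in terms of $\beta$, and $K\le2^{\kappa n}$. All estimates are uniform in $K$. Let

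$$\begin{gathered}m=\lfloor\beta n\rfloor,\qquad M=2^{\lfloor\gamma n\rfloor},\qquad u=\lceil n^{2/3}\rceil,\qquad r=\lceil(1-3\beta)n\rceil,\\ \varepsilon=2^{-\beta\gamma n/200},\qquad \rho=\varepsilon^{1/8}.\end{gathered}\tag{5}$$

Thus $K\le\varepsilon^{-1/25}$ and $1/\varepsilon\le M^{\beta/199}$.

We use the inequality of Hoeffding (1963): a sum of $n$ independent variables in $[-M,M]$ deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2nM^2))$. Applied to random vectors, it yields $p_1,\dots,p_K\in\{-1,1\}^m$ with $|p_j\cdot p_l|\le m/100$ for $j\ne l$. We fix these vectors.

The weight vectors $w_1,\dots,w_K$ are defined on three kinds of coordinates.

1. There are $m$ *address* coordinates, on which $w_j$ equals $Mp_j$.
2. There are 60 disjoint *rulers*, on which the weights do not depend on $j$. A ruler has two coordinates of each of the weights $1,2,4,\dots,M/2$, and $u$ coordinates of weight $M$.
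3. The remaining coordinates, at least $(1-2\beta)n$ in number, are *free*. Their weights $w_{ji}$ are chosen independently and uniformly from $\{2,4,\dots,M\}$.

Put $a_j=M(m/2-p_j\cdot p_K/4)$ for $j<K$, and $a_K=0$. The numbers $a_j$ and $w_j\cdot x$ are even integers, and $0.49Mm\le a_j\le0.51Mm$ for $j<K$. Let $f$ be realized by the cascade

$$g_j=w_j\cdot x+(a_j+1)\Theta[g_{j+1}]\quad(j<K),\qquad g_K=w_K\cdot x-1.\tag{6}$$

A stage $j<K$ passes on the output of stage $j+1$ if $|w_j\cdot x|\le a_j$, and outputs the sign of $w_j\cdot x$ otherwise.

A *test* is a pair $(j,s)$ with $j<K$ and $s=\pm1$, or the pair $(K,1)$. To each test we assign the set

$$T_{js}=\{x\in Q\mid w_j\cdot x=sa_j\}$$

and a product probability measure $\nu_{js}$ on $Q$. For $j<K$, the address has mean $s(p_j/2-p_K/4)$ and all other coordinates have mean $0$. The measure $\nu_{K1}$ is uniform. Under $\nu_{js}$ the mean of $w_j\cdot x$ is $sa_j$, and each coordinate takes each value with probability at least $1/8$.

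Let $\mu$ be the average of these $2K-1$ measures, so that $\nu_{js}\le2K\mu$. None of the measures depends on the random weights.

Three elementary facts will be used.

**(A)** If $(j,s)$ is a test, $f(x)=-s$, and $|w_l\cdot x|\le a_l$ for all $l<j$, then $s\,w_j\cdot x\le a_j$. This follows from (6).

**(B)** The points whose free part lies in a given linear subspace of dimension less than $r$ have $\nu_{js}$-measure at most $2^{-\beta n}\le\rho^2/(2M)$.

**(C)** The free part of $w_j$ lies in a given affine subspace of codimension at least $r$ with probability at most $(2/M)^r$.

Both (B) and (C) hold because a point of a $t$-dimensional affine subspace is determined by a suitable set of $t$ coordinates (cf. Odlyzko, 1988).

Call $x\in T_{js}$ *exposed* if $|w_l\cdot x|\le0.21Mm$ for all $l<K$ with $l\ne j$, and, in case $j<K$, also $s\,w_K\cdot x\le-0.04Mm$. The next two lemmas hold for every choice of the free weights.

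**LEMMA 1.** *At the exposed points of $T_{js}$ we have $f=-s$. The other points of $T_{js}$ have $\nu_{js}$-measure at most $\varepsilon/M$.*

*Proof.* At an exposed point, stage $K$ outputs $-s$ and every other stage passes this on.

Under $\nu_{js}$, the mean of $w_l\cdot x$ is at most $0.01Mm$ in absolute value for $l\ne j,K$. For $j<K$, the mean of $s\,w_K\cdot x$ is at most $-0.24Mm$. A point which is not exposed thus gives a deviation of at least $0.2Mm$ in one of these sums. The measure of such points is at most $2K\exp(-0.02m^2/n)\le\varepsilon/M$. ∎

**LEMMA 2.** *Let $(j,s)$ be a test, and let $B\subset Q$ satisfy $\nu_{js}(B)\le\rho/M$. Let $R$ be a ruler, and $F$ a set of at most 28 coordinates outside $R$. Then there are points $x(y)\in T_{js}\setminus B$, one for each $y\in\{-1,1\}^F$, with the following properties:*

- *$x(y)$ equals $y$ on $F$;*
- *all the points agree outside $F\cup R$;*
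- *the part of $x(y)$ on $R$ depends only on $\sum_{i\in F}w_{ji}y_i$.*

*Proof.* We first show that the weighted sum over a uniformly set ruler takes each even value $\sigma$ with $|\sigma|\le(u-2)M$ with probability at least $2^{-u}/M$. Set one copy of $1,2,\dots,M/2$ arbitrarily. The coordinates of weight $M$ can then be set so that the amount still needed is an odd number in $(-M,M)$. The other copy takes this value with probability $1/M$.

Draw the coordinates outside $F\cup R$ according to $\nu_{js}$. For each $y$, let $\sigma(y)$ be the even number which $R$ must contribute to make $w_j\cdot x=sa_j$. By Chebyshev's inequality, with probability at least $3/4$ we have

$$|\sigma(y)|\le(2\sqrt n+56)M\le(u-2)M\qquad\text{for all }y.$$

In this event, for each value taken by $\sigma$ choose uniformly one setting of $R$ with that sum. This defines the points $x(y)$.

For fixed $y$ and $x$, the probability that $x(y)$ is defined and equals $x$ is at most $8^{28}2^uM\nu_{js}(x)$. Hence some $x(y)$ falls in $B$ with probability at most $16^{28}2^u\rho<1/2$. A suitable outcome therefore exists. ∎

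## V. SHORT DESCRIPTIONS OF THRESHOLD LOGIC UNITS

A unit can be described with fewer bits if its output is left undefined at some points. We need two such descriptions. The first is an instance of the random sampling method of Clarkson (1987); see also the containers for halfspaces of Braverman et al. (2021). We include the proof because the exponent matters.

**LEMMA 3.** *Let a finite set $Y\subset\mathbb R^D\setminus\{0\}$ carry a probability measure, and let $0<\delta\le1/2$. There is a family of at most*

$$\big(CD^2\delta^{-1}\log(2D/\delta)\big)^D$$

*partial functions on $Y$, where $C$ is an absolute constant, with the following properties. Each member is undefined on measure at most $\delta$. Every function $\Theta[v\cdot y]$ with $v\cdot y\ne0$ throughout $Y$ extends some member.*

*Proof.* We may suppose that $Y$ spans $\mathbb R^D$. By Haussler and Welzl (1987), for a set system of Vapnik–Chervonenkis dimension at most $V$ and for $\delta'\le1/2$, some set of $O((V/\delta')\log(2V/\delta'))$ points meets every member of measure greater than $\delta'$. The sets $\{y\mid(e\cdot y)(e'\cdot y)<0\}$ form a system of dimension $O(D)$. Take such a set $Y_0$ for $\delta'=\delta/D$, and add a basis from $Y$ to it.

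The hyperplanes orthogonal to the members of $Y_0$ divide $\mathbb R^D$ into pointed cones. Choose a vector in the relative interior of each nonzero face. For a face of full dimension, choose it orthogonal to no member of $Y$.

Consider a chain of faces $F_1\subset\dots\subset F_D$ with $\dim F_i=i$, and let $e_1,\dots,e_D$ be the chosen vectors. Assign to this chain the function $\Theta[e_D\cdot y]$, left undefined where $(e_i\cdot y)(e_D\cdot y)<0$ for some $i$. For each $i$ this exceptional set misses $Y_0$, so their union has measure at most $\delta$.

The vector $v$ is interior to a cone. By barycentric subdivision, it is a nonnegative combination of the vectors of some chain, with a positive coefficient of $e_D$. Hence $\Theta[v\cdot y]$ extends the function of this chain.

The linear spans of the faces in a chain are determined by a sequence of $D-1$ members of $Y_0$. Given the spans and $F_{i-1}$, there are two choices for $F_i$. Thus there are at most $(2|Y_0|)^D$ chains. ∎

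Let $h(x)=v\cdot x+v_0$ have no zero on $Q$. Let $\eta>0$ be the least number with $\mu(|h|\le\eta)\ge\varepsilon$, and put $\tau=\eta/n^5$. Then

$$\mu(|h|<n^5\tau)<\varepsilon.\tag{7}$$

We call $U(h)=\{x\in Q\mid |h(x)|\le\tau\}$ the *band* of the unit $\Theta[h]$.

The second description is longer than the first, but is undefined only inside the band. It uses a maximal dissociated set, as in inverse Littlewood–Offord theory (Tao and Vu, 2009).

**LEMMA 4.** *There is a family of at most $\varepsilon^{-16n}$ partial functions on $Q$, called sketches, such that every unit $\Theta[h]$ extends a sketch which is defined everywhere outside $U(h)$. The family does not depend on the free weights.*

*Proof.* Scale $h$ so that $\eta=1$, and write $k=\log_2(1/\varepsilon)$. Let $I$ be a maximal set of coordinates such that $|\sum_{i\in I}z_iv_i|>1$ for all nonzero $z\in\{0,\pm1\}^I$. When the other coordinates are fixed, at most one setting of $I$ gives $|h|\le1$. Hence $\varepsilon\le(7/8)^{|I|}$, and so $|I|\le6k$.

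By maximality, each weight $v_i$ outside $I$ is a combination of the weights in $I$ with coefficients $0,\pm1$, plus a remainder in $[-1,1]$. Round the remainders to multiples of $n^{-7}$. This gives $\hat h$ with $|\hat h-h|\le n^{-6}\le\tau/4$ on $Q$. The function $\Theta[\hat h]$, restricted to $|\hat h|>\tau/2$, is a sketch as required.

There are at most $2^n3^{6kn}(2n^7+1)^n$ choices of $I$, the coefficients and the rounded remainders. Once they are fixed, the sketch is determined by the signs of the $2^{n+1}$ numbers $\hat h(x)\pm\tau/2$. These are affine functions of at most $6k+1$ real parameters, namely $v_0$ and the weights in $I$. They therefore have at most $(2^{n+2}+1)^{6k+1}$ sign patterns. The product of the two counts is at most $2^{16kn}$. ∎

## VI. UNITS ATTACHED TO A STAGE

We say that a unit $\Theta[h]$ is *attached* to stage $j$ if, for some test $(j,s)$,

$$\nu_{js}\big(U(h)\cap T_{js}\big)\ge\rho^2/M.\tag{8}$$

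**LEMMA 5.** *With probability tending to 1, there is no threshold logic unit attached to two different stages.*

*Proof.* A band can be written as $\{\theta_1<v\cdot x<\theta_2\}$, where $v\cdot x\neq\theta_1,\theta_2$ on $Q$. Apply Lemma 3 with $\delta=\varepsilon$ to the vectors $(x,-1,0)$ and $(x,0,-1)$, each given mass $\mu(x)/2$. For each partial function obtained, form the set of those $x$ whose first vector is not assigned $-1$ and whose second vector is not assigned $1$.

Taking the vector $(v,\theta_1,\theta_2)$ and using (7), we see that every band lies in such a set $W$ with $\mu(W)\le3\varepsilon$. There are at most $\varepsilon^{-1.01n}$ of these sets, and they do not depend on the free weights.

Fix such a set $W$ and a test $(j,s)$, and draw $r$ independent points from $\nu_{js}$. Consider the event that all of them lie in $W\cap T_{js}$ and that their free parts are linearly independent.

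By (C), its probability over the points and $w_j$ together is at most $(6K\varepsilon)^r(2/M)^r$. On the other hand, for any $w_j$ with $\nu_{js}(W\cap T_{js})\ge\rho^2/M$, fact (B) shows that its probability over the points is at least $(\rho^2/(2M))^r$. Such $w_j$ therefore occur with probability at most

$$(24K\varepsilon^{3/4})^r\le\varepsilon^{0.7r}.$$

Different stages have independent weights, and $r\ge0.97n$. The lemma thus fails with probability at most $4K^2\varepsilon^{-1.01n}\varepsilon^{1.35n}$, which tends to $0$. ∎

Given a two-layer network, call stage $j$ *covered* if the following holds for each of its tests. The points of $T_{js}$ outside the bands of all first-layer units attached to $j$ have $\nu_{js}$-measure at most $\rho/M$.

The next lemma shows that a pair which covers a stage must behave like the pairs of Section III.

**LEMMA 6.** *Let stage $j$ be covered, with at most two first-layer units attached to it. Then, for every choice of the free weights, the following hold.*

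(a) *At least one unit is attached.*

(b) *If $j<K$, exactly two units are attached. There is a function $\chi_j$, which is either the constant $1$ or a coordinate $x_i$, such that each of the two is identically $\chi_j$ or identically $-\chi_j$ on $\{|w_j\cdot x|\le a_j/2\}$.*

(c) *If $j=K$ and only one unit is attached, it is constant on $\{w_K\cdot x<-M\}$.*

*Proof.* Write $w=w_j$ and $a=a_j$. Only the attached units are considered, each with its own $h=v\cdot x+v_0$ and $\tau$.

*Classification of the units.* A ruler is *broken* for $h$ if some $z\in\{0,\pm1\}^n$, supported on at most three of its coordinates, has $w\cdot z=0$ and $|v\cdot z|>\tau$. A unit is of *type I* if at least 30 rulers are broken for it. Choose a ruler $R$ which is unbroken for all units not of type I.

For a unit not of type I, fix a coordinate $i_0$ of weight $M$ in $R$, and put $\lambda=v_{i_0}/M$ and $e_i=v_i-\lambda w_i$. Then

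$$|e_i|\le2\tau\qquad(i\in R).\tag{9}$$

For the coordinates of weight $M$, this follows by comparison with $i_0$. Next let $i,i'$ have equal weights and let $i''$ have twice that weight. Then $|e_i-e_{i'}|\le\tau$ and $|e_i+e_{i'}-e_{i''}|\le\tau$. Thus $|e_i|,|e_{i'}|\le\tau+|e_{i''}|/2$, and (9) follows by downward induction.

Call $i$ *exceptional* for this unit if $|e_i|>3n\tau$. Start with $E=\emptyset$. As long as some further unit not of type I has fewer than six exceptional coordinates outside $E$, declare it *tame* and add these coordinates to $E$. At the end $|E|\le10$ and $E\cap R=\emptyset$. The units which are neither tame nor of type I are of *type II*.

Give three *switches*, each with two positions, to every unit which is not tame.

- For type II, a switch is an exceptional coordinate.
- For type I, it is the support of a vector $z$ which breaks a ruler, and its positions are $z$ and $-z$.

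The switches can be chosen disjoint from each other, from $E$ and from $R$. Indeed, after those of type II have been chosen, at most 17 rulers are unavailable to a unit of type I.

*Tame units serve all patterns.* For a test $(j,s)$ and $y\in\{-1,1\}^E$, say that a unit *serves* $(s,y)$ if its band contains a point $x\in T_{js}$ with $x_E=y$. We claim that every $(s,y)$ is served by a tame unit.

Apply Lemma 2, with $F$ consisting of $E$ and the switches, and with $B$ the part of $T_{js}$ outside the bands. Keep $x_E=y$ and let the switches run through all their positions. Each point so obtained lies in a band.

Consider a unit which is not tame, and fix all switches but its own. We use the antichain argument of Erdős (1945).

- For type I, moving a switch leaves $R$ unchanged and changes $h$ by a fixed amount exceeding $2\tau$.
- For type II, we have $h=\lambda sa+v_0+\sum_ie_ix_i$ on $T_{js}$. Moving a switch contributes a fixed amount exceeding $6n\tau$, while by (9) the contribution of $R$ varies by at most $4n\tau$.

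Orient each switch in the direction of increase. In either case the positions lying in the band form an antichain in $\{0,1\}^3$, which has at most three members. So the units which are not tame account for at most $3/4$ of the points. This proves the claim, and also (a).

*Form of a tame unit.* Put $e(y)=v_0+\sum_{i\in E}e_iy_i$. For a tame unit we have $|h(x)-\lambda w\cdot x-e(x_E)|\le3n^2\tau$ on $Q$. If it serves $(s,y)$, then

$$|\lambda sa+e(y)|\le4n^2\tau,\qquad |h(x)-\lambda(w\cdot x-sa)|\le7n^2\tau\quad\text{whenever }x_E=y.$$

The set $\{x_E=y\}$ has $\mu$-measure at least $8^{-10}>\varepsilon$. By (7), it contains a point with $|h|\ge n^5\tau$. Since $|w\cdot x-sa|\le2nM$, we obtain $2nM|\lambda|\ge(n^5-7n^2)\tau$. Hence $M|\lambda|\ge7n^2\tau>0$, and

$$|e(y)/\lambda+sa|\le M,\qquad |h(x)/\lambda-(w\cdot x-sa)|\le M\quad\text{whenever }x_E=y.\tag{10}$$

In case (c), we have $a=0$ and the one unit serves every $(1,y)$. Thus (10) gives the assertion.

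In case (b), we have $a>4M$, so by (10) no tame unit serves both $(1,y)$ and $(-1,y)$. There are therefore two units, both tame, and a function $\chi(y)=\pm1$ such that the first serves $(\chi(y),y)$ and the second serves $(-\chi(y),y)$.

By (10), $\chi$ differs everywhere by less than $1/4$ from an affine function. Its mixed second differences are integers of absolute value less than $1$, so $\chi$ is itself affine. Since it takes only the values $\pm1$, it is $\pm1$ or $\pm y_i$. Finally, if $|w\cdot x|\le a/2$, then (10) shows that $h/\lambda$ has sign $-\chi(x_E)$ for the first unit and $\chi(x_E)$ for the second. ∎

## VII. THE LOWER BOUND

**LEMMA 7.** *With probability tending to 1, every two-layer network which realizes $f$ with $L\le2K-2$ leaves at most one stage uncovered, and leaves none uncovered if $K\le(1-6\beta)n$.*

*Proof.* Suppose that the conclusion of Lemma 5 holds, and that such a network leaves a set $J$ of $t\ge1$ stages uncovered. We give a short description which places the weights of these stages in subspaces of large codimension.

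*Reduction to few parameters.* Among the covered stages $l<K$, let $K_2$ have exactly two attached units, and let $K_3$ have more. By Lemmas 5 and 6,

$$K_2+K_3\ge K-1-t,\qquad 2K_2+3K_3\le2K-2.$$

Hence $K_3\le2t$, and the number of first-layer units outside the $K_2$ pairs is $L-2K_2\le6t$. Let $\sigma_1,\dots,\sigma_{6t}$ be sketches of these units as in Lemma 4, padded with constant functions if necessary.

Let $I$ be the set of coordinates which occur as $\chi_l$ for the $K_2$ pairs. Then $|I|\le n_1$, where $n_1=\min(n,K)$.

Let $Z$ be the set of points at which all these sketches are defined and $|w_l\cdot x|\le a_l/2$ for all $l<K$ with $l\notin J$. By Lemma 6(b), the weighted sum in (2) is, on $Z$, a linear function of

$$y(x)=\big(1,\ x_I,\ \sigma_1(x),\dots,\sigma_{6t}(x)\big).$$

Extend $y$ to $Q$ by writing $0$ for undefined values. After a slight change of $d_0$, this linear function has no zero on $y(Q)$.

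Apply Lemma 3 to the image of $\mu$ under $y$, with $\delta=\rho/(8KM)$. The resulting family depends only on $I$ and the sketches. By (5), it has at most $(M/\varepsilon)^{n_1+1+6t}$ members. For one member $\varphi$, we have $\varphi(y(x))=f(x)$ at all points of $Z$ where the left side is defined. The points where it is undefined have measure at most $\rho/(4M)$ under each $\nu_{js}$.

*Location of the weights.* For $j\in J$, take a test $(j,s)$ which shows that $j$ is uncovered, and put

$$X_j=\{x\in Z\mid\varphi(y(x))=-s,\ \ |w_l\cdot x|\le a_l\text{ for all }l<j\}.$$

By (A),

$$s\,w_j\cdot x\le a_j\qquad(x\in X_j).\tag{11}$$

Regard (11) as defining a polyhedron $P_j$ in the space of the free weights of stage $j$.

The points of $T_{js}$ outside the bands of the attached units have $\nu_{js}$-measure greater than $\rho/M$. Remove from them the bands of all the other first-layer units, the points which are not exposed, and the points where $\varphi(y(x))$ is undefined. What remains lies in $X_j$. By (8) and Lemma 1,

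$$\nu_{js}(X_j\cap T_{js})\ge\frac{\rho-2K\rho^2-\varepsilon-\rho/4}{M}>\frac{\rho^2}{2M}.$$

By (B), this set contains $r$ points with linearly independent free parts. Let $z_j$ be $s$ times the sum of these free parts. (Recording only a sum of points is a device going back to Chow, 1961.)

The true weights satisfy the $r$ corresponding inequalities (11) with equality. Hence they maximize the inner product with $z_j$ over $P_j$, and every other maximizer satisfies the same $r$ equations. We conclude:

$(*)$ The set of maximizers of $z_j$ over $P_j$ has codimension at least $r$ and contains the free part of $w_j$.

*Counting.* A *description* consists of $J$, $I$, the sketches, $\varphi$, and the pair $(s,z_j)$ for each $j\in J$. The entries of $z_j$ are integers in $[-n,n]$. For given $t$, the number of descriptions is therefore at most

$$K^t\,2^n\,\varepsilon^{-96nt}\,(M/\varepsilon)^{n_1+1+6t}\,\big(2(2n+1)^n\big)^t.\tag{12}$$

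Fix a description. The polyhedron $P_j$ is then determined by the $w_l$ with $l\notin J$ or $l<j$. Reveal first the weights outside $J$, and then those in $J$ in increasing order. By (C), statement $(*)$ holds for all $j\in J$ with probability at most $(2/M)^{rt}$.

Now $M/\varepsilon\le M^{1+\beta}$ and $\varepsilon^{-96nt}\le M^{\beta nt/2}$. Also, any factor $2^{O(tn\log n)}$ is at most $M^{\beta nt/2}$ for large $n$. Thus the product of (12) and $(2/M)^{rt}$ is at most

$$M^{(1+\beta)n_1-(1-4\beta)nt}.\tag{13}$$

For $t\ge2$, this is at most $M^{-nt/3}$, and the sum over $t\geq 2$ tends to $0$. For $t=1$ and $K\le(1-6\beta)n$, it is at most $M^{-\beta n}$. Together with Lemma 5, this proves the lemma. ∎

**THEOREM 2.** *There is a constant $\kappa>0$ such that, for all sufficiently large $n$,*

$$N(n,K)=2K-2\qquad\text{if } n+2\le K\le2^{\kappa n},\tag{14}$$

$$N(n,K)\ge2K-1\qquad\text{if } K\le n+1,\text{ with equality for }K=n+1.\tag{15}$$

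*Further, for each fixed $\theta<1$ and all $n$ sufficiently large in terms of $\theta$,*

$$N(n,K)=2K\qquad\text{if } K\le\theta n.\tag{16}$$

*Proof.* Take $\beta=1/100$, and choose weights for which the conclusions of Lemmas 5 and 7 hold. Consider a two-layer network realizing $f$ with $L\le2K-2$.

By Lemma 6, each covered stage $j<K$ has at least two attached units, and stage $K$, if covered, has at least one. No unit is counted twice, and at most one stage is uncovered. Hence $L\ge2K-3$. Together with Theorem 1, this gives (14).

Suppose that $K\le n+1$ and $L=2K-3$. Then exactly one stage $j<K$ is uncovered. The first layer consists of a pair for each of the other $K-2$ stages below $K$, and one unit attached to stage $K$. Since $K-2<n$, some coordinate $x_i$ is not among the functions $\chi_l$.

By Lemmas 1 and 2, there is an exposed point $x\in T_{j1}$ with $w_{ji}x_i<0$. Let $x'$ be obtained by reversing $x_i$. Each $w_l\cdot x$ changes by at most $2M$, so both points lie in the regions of Lemma 6(b) and (c) for all the covered stages. Every first-layer unit therefore has the same value at $x$ and $x'$. But $f(x)=-1$, whereas $w_j\cdot x'>a_j$ gives $f(x')=1$. This contradiction and Theorem 1 prove (15).

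For (16), take $\beta=\min\{1/100,(1-\theta)/6\}$ and choose the weights in the same way. If $L\le2K-2$, then all stages are covered by Lemma 7, so that $L\ge2K-1$, a contradiction. The matching upper bound is Takiyama's. ∎

## VIII. CONCLUSIONS

For binary inputs, Takiyama's count of $2K$ units can be lowered to $2K-2$ as soon as $K\ge n+2$. For large $n$, this is the exact worst-case number up to $K=2^{\kappa n}$. Some exponential restriction on $K$ is unavoidable, since every logical function has a two-layer network of at most $2^n+1$ units. The constant $\kappa$ obtained here is very small, and no attempt has been made to optimize it.

For $K\le n$ with $K/n$ tending to $1$, we have shown only that $N(n,K)$ is $2K-1$ or $2K$. Deciding between these values, and replacing the random cascades by explicit ones, remain open.
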